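# Near-Optimal Error Bounds for Random Neural Networks Solving Elliptic Equations with Barron Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random neural networks reduce physics-informed training to a convex problem, because their hidden layer is sampled once and then frozen. For elliptic equations whose solution lies in the Barron space $\mathcal B^s(\Omega)$ with $s\ge (d+7)/2$, Xu, Li and Huang bounded the expected loss from $n$ collocation points by $n^{-\frac{d+1}{2(3d+7)}}\log\log n$. We show that, for every $s>2$, projected gradient descent with an explicit prior and a weighted $\ell^1$ regularizer attains $n^{-1-2(s-2)/d}$ up to logarithms. The result holds on Lipschitz domains with merely bounded potentials. No algorithm has a better exponent. Ridge regression, kernel methods and gradient descent with Euclidean regularization are worse by a factor of nearly $n$, at every width and for every prior. For the usual smooth activations, our bound also has the optimal dependence $m^{-2(s-2)/d}$ on the width $m$.

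## 1 Introduction

A physics-informed neural network (PINN) is trained by minimizing the residual of a partial differential equation (PDE) at finitely many points. When all weights are trained, the problem is non-convex, and little can be guaranteed about the computed network. A random neural network avoids this difficulty by training only its output layer. Its approximation, optimization and generalization errors can then be bounded together.

Xu, Li and Huang [20] carried out such an analysis for the Dirichlet problem $-\Delta u+Vu=f$ with a solution in $\mathcal B^s(\Omega)$. Their Theorem 1 gives squared $H^2$ approximation rates for $s>3$, all slower than $1/m$. Their Theorem 3 combines the three errors for $s\ge(d+7)/2$ and gives a rate slower than $n^{-1/6}$. Later work has found optimal approximation exponents and has analyzed collocation for solutions in Hilbert spaces.

The Barron norm is an $\ell^1$-type norm, and Hilbert space methods cannot make full use of it. Put $r=s-2$. We prove that these methods cannot beat $n^{-2r/d}$ on the Barron ball. In contrast, for activations such as tanh, a suitably regularized random network satisfies
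$$
\mathbb E\,L(u_T)\lesssim m^{-2r/d}+\log n\Big(\frac{\log n}{n}\Big)^{1+2r/d}+\frac{\Lambda}{T}
$$
after $T$ steps. Here $L$ is the population PINN loss. The factor $\Lambda$ is always $O(m)$, and it is bounded in the range of $s$ covered by [20, Theorem 3].

### 1.1 Contributions

- We give an explicit prior, independent of the target and the activation, with optimal expected approximation error and no logarithmic loss (Theorems 1 and 2).
- We prove a generalization inequality for the PINN loss whose remainder is smaller than $1/n$ (Theorem 3). It yields our main result, a full error bound for every $s>2$ (Theorem 4). All the specific activations used in [20] are covered.
- We show that the exponents in $m$ and $n$ displayed above are optimal, and that Euclidean regularization cannot reach the exponent in $n$ (Theorem 5).

### 1.2 Related Works

**Approximation by Random Neural Networks.** Bi and Deng [3] obtain $W^{k,p}$ rates for uniform priors. Liu, Mao and Xu [15] prove optimal Sobolev exponents for ReLU$^k$ features, Fu and Wang [10] do so for sigmoidal features, and Ming and Yu [17] treat trigonometric features. The bound for random features in [10] is uniform over a Sobolev ball and loses a logarithm. Theorem 1 has no such loss but, like the results of [20], concerns the expectation for a fixed target. Its proof combines the ridgelet transform [7, 18] with multilevel correction of residuals, as in Krieg [14].

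**Random Neural Networks for PDEs.** Chen, Luo and Peng [8] give upper and lower bounds in both $m$ and $n$ on the unit ball of a reproducing kernel Hilbert space. Mao, Shi and Zhou [16] analyze least squares collocation on $\mathbb R^d$ in weighted Sobolev spaces. The rates in these works are those of linear approximation. On the Barron ball, that rate is $n^{-2r/d}$.

**Sparse Recovery.** The closest antecedent of our exponent is due to Voigtlaender [19]. He showed that a function in $\mathcal B^r$ on a cube can be recovered from $n$ of its own values with $L^2$ error $n^{-1/2-r/d}$ up to logarithms, and that this is optimal. In our problem the solution is observed only on the boundary, and $f$ need not be continuous, so his theorem applies to neither function.

Sparse random Fourier features appear in [11]. The idea of emulating Fourier modes by a network and penalizing their coefficients in $\ell^1$ is used by Brugiapaglia et al. [5], for periodic problems and hand-built hidden layers. Our Lemma 1 is a one-sided form of the entropic descent argument of Burstein, Iosevich and Krause [6], which sharpens the level-set estimates of [4, 12]. We prove the form we need and claim no novelty for that method.

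### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\langle\omega\rangle=1+|\omega|$, $Q=(0,1)^d$ and $\hat v(\xi)=\int v(x)e^{-i\xi\cdot x}dx$. Throughout, $s>2$, $r=s-2$ and $n\ge2$.

The $C^s(\mathbb R^d)$ norm bounds all derivatives of order at most $\lceil s\rceil-1$, and the Hölder seminorm of exponent $s+1-\lceil s\rceil$ of the highest ones. Thus $\|\cos(\omega\cdot x+b)\|_{C^s}\lesssim\langle\omega\rangle^s$.

Constants in $\lesssim$ may depend on $d$, $s$, the domain, the potential, the activation and other fixed exponents. They never depend on $m$, $n$, $T$ or the target.

## 2 Preliminaries

A random neural network of width $m$ is
$$
u_a(x)=\sum_{i=1}^m a_i\sigma(W_i\cdot x+B_i),\qquad a\in\mathbb R^m,
$$
where the pairs $(W_i,B_i)$ are i.i.d. Fix $\gamma\in(0,d)$ and put $M=m^{1/d}$. Our prior is
$$
W=M\,U^{1/\gamma}\,\Theta,\qquad B=\langle W\rangle Z,
$$
where $U$ is uniform on $[0,1]$, $\Theta$ is uniform on the unit sphere, $Z$ is standard normal, and the three are independent. The density of $W$ is a constant times $M^{-\gamma}|\omega|^{\gamma-d}$ on $|\omega|\le M$. For each fixed $C$, the joint density therefore satisfies
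$$
p(\omega,b)\gtrsim M^{-\gamma}|\omega|^{\gamma-d}\langle\omega\rangle^{-1}\qquad(0<|\omega|\le M,\ |b|\le C\langle\omega\rangle).\tag{1}
$$

For $\Omega\subset Q$, the Barron norm is
$$
\|u\|_{\mathcal B^s(\Omega)}=\inf\Big\{\int\langle\omega\rangle^s|\hat u_e(\omega)|\,d\omega:\ u_e\in L^1(\mathbb R^d),\ u_e|_\Omega=u\Big\}.
$$
It is equivalent to the norm in [20]. Every real $u\in\mathcal B^s(\Omega)$ has an expansion
$$
u=\sum_{k\in\mathbb Z^d}\sum_{l=0}^3c_{k,l}\,e_{k,l}\ \text{ on }\Omega,\qquad e_{k,l}(x)=\frac{\cos(k\cdot x+l\pi/2)}{\langle k\rangle^{s}},\tag{2}
$$
with $c_{k,l}\ge0$ and $\sum c_{k,l}\lesssim\|u\|_{\mathcal B^s(\Omega)}$.

To see this, take $\chi\in C_c^\infty((-\pi,\pi)^d)$ equal to one on $Q$. The Fourier coefficients of $\chi u_e$ are $(2\pi)^{-2d}\int\hat u_e(\omega)\hat\chi(k-\omega)d\omega$, and $\sum_k\langle k\rangle^s|\hat\chi(k-\omega)|\lesssim\langle\omega\rangle^s$. Taking real parts gives (2). The series converges in $C^2(\mathbb R^d)$, and we identify $u$ with its sum.

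## 3 Main Results

### 3.1 Approximation Results

**Condition 1.** $\sigma\in C^2(\mathbb R)$, $\sigma'$ is bounded, and $0\ne\sigma''\in H^\tau(\mathbb R)$ for some $\tau\ge0$.

Tanh, the logistic sigmoid, their shifted differences, softplus and the Gaussian satisfy this for every $\tau$. The cubic B-spline of [20] satisfies it for every $\tau<3/2$.

**Theorem 1.** *Assume Condition 1 and let $0<\rho<\tau+(d-\gamma)/2$. For every $v\in H^{2+\rho}(Q)$,*
$$
\mathbb E\inf_a\|v-u_a\|_{H^2(Q)}^2\lesssim m^{-2\rho/d}\|v\|_{H^{2+\rho}(Q)}^2 .
$$

**Remark 1.** By (2), the theorem applies to $\mathcal B^s(\Omega)$ whenever $\rho\le r$. The smooth activations above thus give $m^{-2(s-2)/d}$ for all $s>2$. The cubic spline gives this rate for $s<(d+7-\gamma)/2$, and any exponent below $1+(3-\gamma)/d$ for larger $s$. For $\gamma\le1$ these improve on the exponents in [20], which are $\frac{2s-6}{d+s+1}$ for $3<s<6$ and $\frac{2s-6}{d+2s-5}$ for $s\ge6$.

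**Proof Sketch:** We divide the neurons into batches. Each batch approximates the residual left by its predecessors, up to a frequency that grows geometrically. The Monte Carlo error of a batch is then proportional to the current residual and not to the target. Appendix A has the details.

For the cosine activation we can also control the output weights.

**Theorem 2.** *Let $\sigma=\cos$ and $u\in\mathcal B^s(\Omega)$. There is a vector $a$, measurable with respect to the hidden weights, such that*
$$
\sum_i\langle W_i\rangle^s|a_i|\lesssim\|u\|_{\mathcal B^s(\Omega)}\ \text{ surely},\qquad \mathbb E\|u-u_a\|^2_{C^2(\overline\Omega)}\lesssim m^{-2r/d}\|u\|^2_{\mathcal B^s(\Omega)} .
$$

### 3.2 Optimization and Generalization Results

Consider the problem
$$
\mathcal Lu:=-\Delta u+Vu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,
$$
with real solution $u^*\in\mathcal B^s(\Omega)$. The following condition is assumed from now on.

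**Condition 2.** $\Omega\subset Q$ is a Lipschitz domain, $V$ is a bounded Borel function, and $\mathcal L$ is injective on $H^1_0(\Omega)$.

The last requirement says that the solution is unique. It holds, for example, when $V\ge0$.

Draw $X_1,\dots,X_n$ uniformly from $\Omega$ and $Y_1,\dots,Y_n$ uniformly from $\partial\Omega$, independently of each other and of the hidden weights. Put
$$
[w]^2=\|\mathcal Lw\|^2_{L^2(\Omega)}+\|w\|^2_{L^2(\partial\Omega)},\qquad
[w]_n^2=\frac1n\sum_{i=1}^n\big(|\Omega|\,(\mathcal Lw)(X_i)^2+|\partial\Omega|\,w(Y_i)^2\big).
$$
The population and empirical losses of [20] are $L(u)=[u-u^*]^2$ and $L_n(u)=[u-u^*]_n^2$. The latter depends on $u^*$ only through $f(X_i)$ and $g(Y_i)$.

For $w\in C^2(\mathbb R^d)$ we have
$$
\|w\|_{H^{1/2}(\Omega)}\lesssim[w]\lesssim\|w\|_{H^2(\Omega)},\qquad [w]_n\lesssim\|w\|_{C^2(\overline\Omega)}.\tag{3}
$$
The upper bounds follow from the definitions and the trace theorem. For the lower bound, let $z$ be harmonic with the same trace as $w$. The $L^2$ theory of the Dirichlet problem on Lipschitz domains gives $\|z\|_{H^{1/2}(\Omega)}\lesssim\|w\|_{L^2(\partial\Omega)}$; see [13]. The Fredholm alternative gives $\|w-z\|_{H^1(\Omega)}\lesssim\|\mathcal Lw-Vz\|_{L^2(\Omega)}$. Together these prove (3).

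Define
$$
\delta_n^2=\log n\,\Big(\frac{\log n}{n}\Big)^{1+2r/d}.
$$

**Theorem 3.** *Fix $q\ge1$. Let $\varphi_1,\dots,\varphi_D$ be deterministic functions with $D\le n^q$ and $\|\varphi_j\|_{C^s}\le1$. For $n\ge n_0(q,s,\Omega,V)$, with probability at least $1-4n^{-q}$, every $w=\sum_jc_j\varphi_j$ satisfies*
$$
[w]^2\lesssim[w]_n^2+\delta_n^2\|c\|_1^2 .
$$

**Proof Sketch:** A bounded dictionary gives a remainder of order $n^{-1}\log^2n$. We subtract a local polynomial fit at scale $h\asymp(\log n/n)^{1/d}$, built from half of the interior points. This shrinks each $\Delta\varphi_j$ to size $h^r$. The term $Vw$ has no smoothness, and the boundary term is sampled from a singular measure. For both we use the two extra derivatives of $w$, which allow accuracy $h^r$ on a much coarser partition. The coarse space is small enough for its contribution to be absorbed by (3). See Appendix C.

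We now describe the training. Set $\lambda=\delta_n+m^{-r/d}$. In each of two cases we choose functions $\varphi_j$, networks $\tilde\varphi_j$ and numbers $\varepsilon_j\ge0$, for $1\le j\le D$.

**(a) $\sigma=\cos$, with $m\le n^A$ for a fixed $A$.** Let $\varphi_j=\tilde\varphi_j$ run through the $2m$ functions $\pm\langle W_i\rangle^{-s}\cos(W_i\cdot x+B_i)$. Put $\varepsilon_j=0$, $\rho=r$ and $\Lambda=m$.

**(b) $\sigma$ satisfies Condition 1.** Let $\varphi_j$ run through the modes $e_{k,l}$ with $|k|\le\lambda^{-1/r}$. Let $\tilde\varphi_j$ be the orthogonal projection of $\varphi_j$ onto $\{u_a:a\in\mathbb R^m\}$ for the norm
$$
\|v\|_*^2=\|v\|^2_{H^2(Q)}+[v]_n^2,
$$
and put $\varepsilon_j=\|\varphi_j-\tilde\varphi_j\|_*$. These projections share one Gram matrix and do not involve $f$ or $g$. Fix any $0<\rho\le r$ with $\rho<\tau+(d-\gamma)/2$, and put
$$
\Lambda=\sum_{|k|\le\lambda^{-1/r}}\langle k\rangle^{-2r}.
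$$
Then $\Lambda\lesssim m$, and $\Lambda\lesssim1$ when $s>2+d/2$.

In both cases we minimize the convex quadratic
$$
F(c)=L_n\Big(\sum_jc_j\tilde\varphi_j\Big)+\Big(\sum_j(\lambda+\varepsilon_j)c_j\Big)^2\qquad\text{over }c\in[0,\infty)^D.
$$
This changes only the output weights. In case (a) it amounts to minimizing $L_n(u_a)+\lambda^2(\sum_i\langle W_i\rangle^s|a_i|)^2$.

Let $\beta$ be the trace of the Hessian of $F$. Projected gradient descent reads
$$
c^0=0,\qquad c^{t+1}=\max\{c^t-\beta^{-1}\nabla F(c^t),0\},\qquad u_T=\sum_jc^T_j\tilde\varphi_j,\tag{4}
$$
where the maximum is taken coordinatewise.

**Theorem 4 (main result).** *Let $s>2$ and $u^*\in\mathcal B^s(\Omega)$. In cases (a) and (b), for every $T\ge1$,*
$$
\mathbb E\|u_T-u^*\|^2_{H^{1/2}(\Omega)}\lesssim\mathbb E\,L(u_T)\lesssim\Big(m^{-2\rho/d}+\delta_n^2+\frac\Lambda T\Big)\|u^*\|^2_{\mathcal B^s(\Omega)} .
$$
*In particular, $m=\lceil n^{(d+2r)/(2\rho)}\rceil$ and $T\ge\Lambda n^{1+2r/d}$ give*
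$$
\mathbb E\,L(u_T)\lesssim n^{-1-\frac{2(s-2)}d}(\log n)^{2+\frac{2(s-2)}d}\,\|u^*\|^2_{\mathcal B^s(\Omega)} .
$$

The three terms are the approximation, generalization and optimization errors. The algorithm does not need to know $\|u^*\|_{\mathcal B^s(\Omega)}$.

**Remark 2.** Take the setting of [20, Theorem 3], namely the cubic spline and $s\ge(d+7)/2$, and let $\gamma\le1$. The exponent of $1/n$ rises from less than $1/6$ to at least $2+3/d$. To guarantee loss $\epsilon$, the parameter choices in [20] use width of order $\epsilon^{-2}$, at least $\epsilon^{-6}$ points and at least $\epsilon^{-3}$ steps. Theorem 4 needs width $O(\epsilon^{-1})$, $O(\epsilon^{-1/2})$ points and $O(\epsilon^{-1})$ steps, once the projections in (b) have been computed.

### 3.3 Lower Bounds

Let $\mathcal U$ be the real unit ball of $\mathcal B^s(\Omega)$, and let $\bar u$ be the output of a possibly randomized method.

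**Theorem 5.**

*(i) Suppose that $\bar u$ lies in a random subspace of $H^2(\Omega)$ of dimension at most $N$, whose law does not depend on $u^*$. Then*
$$
\sup_{u^*\in\mathcal U}\mathbb E\,L(\bar u)\gtrsim N^{-2r/d}.
$$

*(ii) Suppose that the method knows $V$ and $g$ completely and evaluates $f$ at no more than $n$ points, possibly chosen adaptively. Then*
$$
\sup_{u^*\in\mathcal U}\mathbb E\,L(\bar u)\gtrsim n^{-1-2r/d}.
$$

**Remark 3.** For any prior and any training rule, a random network therefore has worst-case expected loss $\gtrsim m^{-2r/d}+n^{-1-2r/d}$. When $\rho=r$, Theorem 4 matches the first term up to a constant and the second up to logarithms. In particular, the optimal rate in $n$ requires many more neurons than collocation points.

**Remark 4.** The gradient of $a\mapsto L_n(u_a)$ lies in the span of $2n$ vectors that do not depend on $u^*$. The gradient of a ridge penalty is a multiple of $a$, and projection onto a centered Euclidean ball only rescales $a$. From a fixed initial point, the iterates in [20] therefore stay in a space of dimension at most $2n+1$ that does not depend on $u^*$. The same holds for the output of any estimator that is linear in the $2n$ observations, including kernel ridge regression and minimum-norm least squares. By part (i), all these methods have worst-case loss $\gtrsim n^{-2r/d}$, so the change of regularizer is necessary.

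## 4 Conclusion and Discussion

We have determined the optimal exponents, in the width and in the number of collocation points, for random neural networks applied to elliptic equations with Barron solutions. A convex training problem attains both for the usual smooth activations, and attains the exponent in $n$ for every activation considered.

A logarithmic gap in $n$ remains. The constants depend on $d$, and Theorem 5(i) shows that no prior can remove the dimension from the exponent of $m$. For the cubic spline, our rate in $m$ stops improving at $s=(d+7-\gamma)/2$. Finally, the analysis assumes exact arithmetic and noiseless data, and we have not tested the method numerically.

# Appendix

## A Proof of Theorem 1

Put $\kappa=(d-\gamma)/2$ and $\nu=\tau+\kappa$. Fix a linear extension operator $E$ that is bounded from $H^\alpha(Q)$ to $H^\alpha(\mathbb R^d)$ for $0\le\alpha\le2+\nu$ and whose values are supported in $[-1,2]^d$.

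**Step 1: an integral representation.** Fix an integer $\ell$ with $2\ell\ge d+\nu$. For real $\psi_0\in C_c^\infty(\mathbb R)$, put $\psi=\psi_0^{(2\ell+2)}$ and $\Gamma(z)=\int\psi(b)\sigma(z+b)\,db$. Integration by parts gives
$$
\hat\Gamma(t)=(-1)^\ell t^{2\ell}\hat\psi_0(-t)\,\widehat{\sigma''}(t).
$$
Both $\hat\Gamma$ and $|t|^{-d}\hat\Gamma$ are integrable, and the integral of the latter is real. Since $|t|^{2\ell-d}\widehat{\sigma''}$ is a nonzero tempered distribution, we can choose $\psi_0$ so that $(2\pi)^{d-1}\int\hat\Gamma(t)|t|^{-d}dt=1$.

For $v\in H^2(Q)$ and $K\ge1$ define
$$
Rv(\omega,b)=\int Ev(y)\,\psi(\omega\cdot y+b)\,dy,\qquad S_Kv(x)=\int_{|\omega|\le K}\int Rv(\omega,b)\,\sigma(\omega\cdot x+b)\,db\,d\omega .
$$
The function $Rv$ vanishes unless $|b|\le C\langle\omega\rangle$. By Fubini's theorem and the substitution $\xi=t\omega$,
$$
S_Kv(x)=\int_{|\omega|\le K}\int Ev(y)\,\Gamma(\omega\cdot(x-y))\,dy\,d\omega=\frac1{(2\pi)^d}\int\mu\Big(\frac{|\xi|}K\Big)\widehat{Ev}(\xi)e^{i\xi\cdot x}d\xi,
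$$
where $\mu(z)=(2\pi)^{d-1}\int_{|t|\ge z}\hat\Gamma(t)|t|^{-d}dt$. Our choices give $|1-\mu(z)|\lesssim\min\{1,z^\nu\}$. Hence $U_Kv=v-S_Kv|_Q$ satisfies, for $0\le\alpha\le\nu$,
$$
\|U_Kv\|_{H^{2+\alpha}(Q)}+K^\alpha\|U_Kv\|_{H^2(Q)}\lesssim\|v\|_{H^{2+\alpha}(Q)}.\tag{5}
$$

The Fourier transform of $Rv$ in $b$ is $\hat\psi(t)\widehat{Ev}(-t\omega)$. Plancherel's theorem and the same substitution give
$$
\iint\langle\omega\rangle^4|Rv|^2\,db\,d\omega\lesssim\|v\|^2_{H^2(Q)}\int|\hat\psi(t)|^2|t|^{-d}(1+|t|^{-1})^4dt\lesssim\|v\|^2_{H^2(Q)}.\tag{6}
$$

**Step 2: one batch of neurons.** For $\alpha\in\{0,\tau\}$ and $|b|\le C\langle\omega\rangle$,
$$
\|\sigma(\omega\cdot x+b)\|^2_{H^{2+\alpha}(Q)}\lesssim\langle\omega\rangle^{3+2\alpha}.\tag{7}
$$
Indeed, the $H^1(Q)$ norm is $O(\langle\omega\rangle)$ because $\sigma'$ is bounded. The second derivatives are $\omega_i\omega_j\sigma''(\omega\cdot x+b)$. After a smooth cutoff in the directions orthogonal to $\omega$, their $H^\alpha(Q)$ norms are bounded by a constant times
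$$
|\omega|^2\,\|\sigma''(|\omega|\,\cdot+b)\|_{H^\alpha(\mathbb R)}\lesssim|\omega|^{3/2}\langle\omega\rangle^\alpha .
$$

For a set $I$ of indices and $1\le K\le M$, the network
$$
S_K^Iv(x)=\frac1{|I|}\sum_{i\in I}\mathbf 1_{\{|W_i|\le K\}}\frac{Rv(W_i,B_i)}{p(W_i,B_i)}\,\sigma(W_i\cdot x+B_i)
$$
has mean $S_Kv$. Bounding its variance by (1), (6) and (7), and using $m=M^d$, we get
$$
\mathbb E\|S_K^Iv-S_Kv\|^2_{H^{2+\alpha}(Q)}\lesssim\frac m{|I|}\Big(\frac KM\Big)^{2\kappa}K^{2\alpha}\|v\|^2_{H^2(Q)},\qquad\alpha\in\{0,\tau\}.\tag{8}
$$

**Step 3: successive correction.** Let $\mathcal E(v)=(\mathbb E\inf_a\|v-u_a\|^2_{H^2(Q)})^{1/2}$. This is a seminorm bounded by the $H^2(Q)$ norm. Fix $\rho'\in(\rho,\nu)$. We claim that, for $K_0\ge1$,
$$
\|v\|_{H^2(Q)}\le1,\quad\|v\|_{H^{2+\nu}(Q)}\le K_0^\nu\quad\Longrightarrow\quad\mathcal E(v)\lesssim(K_0/M)^{\rho'}.\tag{9}
$$

Let $q\ge2$ and $c_0\in(0,1]$ be constants to be chosen, with $q^\kappa\ge\sqrt2$. Put $K_j=q^jK_0$. If $K_1>c_0M$, then $a=0$ proves (9). Otherwise let $J\ge1$ be maximal with $K_J\le c_0M$. Choose disjoint batches $I_1,\dots,I_J$ of sizes $\lfloor m2^{j-J-1}\rfloor$. Since $2^J\le m$, we have $|I_j|\ge m2^{j-J-2}$.

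Set $v_0=v$ and
$$
v_j=v_{j-1}-S^{I_j}_{K_j}v_{j-1}=U_{K_j}v_{j-1}+\zeta_j,\qquad e_j=\big(\mathbb E\|v_j\|^2_{H^2(Q)}\big)^{1/2},
$$
where $\zeta_j=(S_{K_j}-S_{K_j}^{I_j})v_{j-1}$. Then $v-v_J$ is a network, so $\mathcal E(v)\le e_J$.

The batch $I_i$ is independent of $v_{i-1}$. Thus (8) gives, for $i\le j\le J$ and $\alpha\in\{0,\tau\}$,
$$
\big(\mathbb E\|\zeta_i\|^2_{H^{2+\alpha}(Q)}\big)^{1/2}\le Cc_0^\kappa(\sqrt2q^{-\kappa})^{J-i}K_i^\alpha e_{i-1}\le Cc_0^\kappa(\sqrt2q^{-\kappa})^{j-i}K_i^\alpha e_{i-1}.
$$
Now expand
$$
v_j=U_{K_j}\cdots U_{K_1}v+\sum_{i=1}^jU_{K_j}\cdots U_{K_{i+1}}\zeta_i .
$$
Apply (5) with $\alpha=\nu$ to the first term and with $\alpha=\tau$ to the terms $i<j$. For $i=j$, use the bound on $\zeta_j$ with $\alpha=0$. We obtain
$$
e_j\le(Cq^{-\nu})^j+Cc_0^\kappa\sum_{i=1}^j(\sqrt2\,Cq^{-\nu})^{j-i}e_{i-1},
$$
with $C$ independent of $q$ and $c_0$.

Put $\theta=q^{-\rho'}$. Choose $q$ so large that $\sqrt2Cq^{-\nu}\le\theta/2$, and then $c_0$ so small that $Cc_0^\kappa\le\theta/4$. Induction gives $e_j\le2\theta^j$. Since $K_J>c_0M/q$, this proves (9).

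**Step 4: summation.** Split $Ev=\sum_{l\ge0}v^{(l)}$, where $v^{(l)}$ has spectrum in $2^l\le\langle\xi\rangle<2^{l+1}$. Then
$$
\|v^{(l)}\|_{H^2}+2^{-l\nu}\|v^{(l)}\|_{H^{2+\nu}}\lesssim2^{-l\rho}\|v\|_{H^{2+\rho}(Q)} .
$$
Applying (9) with $K_0=2^l$ gives
$$
\mathcal E(v)\lesssim\|v\|_{H^{2+\rho}(Q)}\sum_{l\ge0}2^{-l\rho}\min\{1,(2^l/M)^{\rho'}\}\lesssim M^{-\rho}\|v\|_{H^{2+\rho}(Q)}.\qquad\square
$$

## B Proof of Theorem 2

By (2) and Minkowski's inequality, it suffices to treat $u=\langle k\rangle^{-s}\cos(k\cdot x+\vartheta)$, with constants independent of $k$ and $\vartheta$. If $\langle k\rangle>M$, take $a=0$, since $\|u\|_{C^2}\lesssim M^{-r}$. Otherwise put
$$
R=(M/\langle k\rangle)^{d-\gamma}\ge1,\qquad h=R^{-1/(2d)},
$$
and fix an integer $\ell\ge2$ with $\ell(d-\gamma)\ge2dr$.

Choose points $z_1,\dots,z_J$ in the ball of radius $1/2$ that are unisolvent for polynomials of degree less than $\ell$. Consider the $2J$ nodes $(z_j,0)$ and $(z_j,\pi/2)$ in $\mathbb R^d\times(\mathbb R/2\pi\mathbb Z)$. As $(z,b)$ runs through these nodes, the vectors $(e^{\mathrm ib}z^\alpha)_{|\alpha|<\ell}$ form a real basis of $\mathbb C^J$. By continuity, the nodes have fixed disjoint neighborhoods, contained in $\{|z|<1\}$, such that any choice of one point from each gives a basis with uniformly bounded inverse.

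A normal variable of variance at least one, reduced modulo $2\pi$, has a density bounded below by an absolute constant. Also, the ball of radius $h$ about $k$ lies in $\{|\omega|\le\langle k\rangle\}$, and $\langle k\rangle\le M$. So $((W_i-k)/h,\ B_i\bmod2\pi)$ falls in a given neighborhood with probability
$$
\gtrsim h^dM^{-\gamma}\langle k\rangle^{\gamma-d}=\sqrt R/m .
$$
All neighborhoods are therefore occupied, except with probability at most $2Je^{-c_0\sqrt R}$. In the exceptional case take $a=0$.

Otherwise select the first neuron in each neighborhood. There are real numbers $t_i=O(1)$, supported on these neurons, such that
$$
\sum_it_ie^{\mathrm iB_i}P\Big(\frac{W_i-k}h\Big)=e^{\mathrm i\vartheta}P(0)\qquad\text{whenever }\deg P<\ell .
$$
Taylor's formula shows that $\sum_it_ie^{\mathrm iB_i}e^{\mathrm i(W_i-k)\cdot x}-e^{\mathrm i\vartheta}$ has $C^2(\overline Q)$ norm $O(h^\ell)$. Multiply by $\langle k\rangle^{-s}e^{\mathrm ik\cdot x}$ and take real parts. With $a_i=\langle k\rangle^{-s}t_i$, this gives $\|u-u_a\|_{C^2(\overline Q)}\lesssim\langle k\rangle^{-r}h^\ell$.

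The selected neurons satisfy $\langle W_i\rangle\le2\langle k\rangle$, so $\sum_i\langle W_i\rangle^s|a_i|\lesssim1$. Finally,
$$
\mathbb E\|u-u_a\|_{C^2(\overline Q)}^2\lesssim\langle k\rangle^{-2r}\big(h^{2\ell}+e^{-c_0\sqrt R}\big)\lesssim M^{-2r}.\qquad\square
$$

## C Proof of Theorem 3

We begin with an inequality for bounded dictionaries; compare [6].

**Lemma 1.** *Let $P_n$ be the empirical measure of $n\ge2$ i.i.d. points with law $P$. Let $\psi_1,\dots,\psi_D$ be measurable with $|\psi_j|\le H_j$, and let $t>0$. With probability at least $1-e^{-t}$, every $v=\sum_jc_j\psi_j$ satisfies*
$$
Pv^2\le192\,P_nv^2+C\,\frac{\log(2D)\log n+t}{n}\Big(\sum_jH_j|c_j|\Big)^2,
$$
*where $C$ is an absolute constant.*

*Proof.* By scaling and continuity, we may assume that $H_j=1$ and that $c$ is rational with $\|c\|_1\le1$. Then $v=\mathbb E_{\psi\sim\pi}\psi$ for a probability vector $\pi$ on the $2D$ functions $\pm\psi_j$. Put $N=\lceil\log_4n\rceil$ and fix points $z_1,\dots,z_{2n}$, grouped into $n$ pairs.

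*Encoding the level sets.* A letter is a pair $(i,\eta)$ with $i\le2n$ and $\eta\in\{\pm2^{-1},\dots,\pm2^{-N}\}$. There are $4nN$ letters. A word defines a probability vector $p(\psi)\propto\exp(\sum\eta\psi(z_i))$, where the sum runs over its letters, and a function $v_p=\mathbb E_{\psi\sim p}\psi$.

For the empty word, $\mathrm{KL}(\pi\|p)\le\log(2D)$. By Hoeffding's lemma, appending $(i,\eta)$ decreases $\mathrm{KL}(\pi\|p)$ by
$$
\eta v(z_i)-\log\mathbb E_pe^{\eta\psi(z_i)}\ge\eta\,(v-v_p)(z_i)-\eta^2/2 .
$$

For $l=1,\dots,N$ in turn, proceed as follows. While some $i$ has $|(v-v_p)(z_i)|>2^{-l}$, append $(i,\pm2^{-l})$ with the sign of this difference. Each such letter decreases the entropy by at least $4^{-l}/2$. If $T_l$ letters are appended at level $l$, then $\sum_l4^{-l}T_l\le2\log(2D)$. The length $k_l=T_1+\dots+T_l$ of the word after level $l$ therefore satisfies
$$
\sum_l4^{-l}k_l\le\tfrac83\log(2D).\tag{10}
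$$

For that word let $A_l=\{i:|v_p(z_i)|\ge2\cdot2^{-l}\}$. This set contains every $i$ with $|v(z_i)|\ge3\cdot2^{-l}$, and all its members have $|v(z_i)|\ge2^{-l}$. Since $|v|\le1$, it follows that
$$
\sum_l4^{-l}\mathbf 1_{A_l}(i)\le\tfrac43v(z_i)^2,\qquad v(z_i)^2\le36\sum_l4^{-l}\mathbf 1_{A_l}(i)+\frac9n.\tag{11}
$$

*Random splitting.* Assign one index of each pair to $S$ and the other to $S'$, independently and uniformly. For a fixed set $A$, checking each pair shows that $\mathbb E\,(3/2)^{|A\cap S'|}2^{-|A\cap S|}\le1$. By Markov's inequality,
$$
|A\cap S'|\le2|A\cap S|+3x
$$
with probability at least $1-e^{-x}$.

Apply this to the set defined by each word and each level. For words of length $k$, take $x=k\log(8nN)+t+\log(4N)$. The total failure probability is at most $e^{-t}/2$. Outside this event, (10) and (11) give, simultaneously for all $v$,
$$
\sum_{i\in S'}v(z_i)^2\le96\sum_{i\in S}v(z_i)^2+G,\qquad G=C(\log(2D)\log n+t)\ge9.\tag{12}
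$$

*Symmetrization.* By exchangeability, (12) holds with probability at least $1-e^{-t}/2$ when $S$ is the given sample and $S'$ is an independent copy. Suppose that, for the given sample, some $v$ has $nPv^2>192\,nP_nv^2+2G$. Since $|v|\le1$, Chebyshev's inequality gives $\sum_{S'}v^2\ge nPv^2/2$ with conditional probability at least $1-4/(nPv^2)\ge1/2$. In that case (12) fails. So such a $v$ exists with probability at most $e^{-t}$. $\square$

We turn to Theorem 3.

**Step 1: partitions.** For small $h$, partition $\overline\Omega$ into the Voronoi cells of a maximal $h$-separated subset. Each cell $E$ has diameter at most $2h$. By the cone condition, it contains a ball of radius $\gtrsim h$. Hence there are $\asymp h^{-d}$ cells, and
$$
\sup_Ep^2\lesssim|E|^{-1}\int_Ep^2\qquad\text{for polynomials $p$ of degree less than }s.\tag{13}
$$
Let $\mathcal P_h$ be the corresponding space of piecewise polynomials on $\overline\Omega$.

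**Step 2: the fine scale.** Split the interior points into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\|v\|^2_{(i)}$ be $|\Omega|$ times the average of $v^2$ over half $i$. Set $h^d=C_0\log n/n$.

We use the standard stability argument for least squares [9]. By (13), a product of two $L^2(E)$-orthonormal polynomials, extended by zero, has supremum and variance $O(h^{-d})$. Bernstein's inequality shows that each entry of the empirical Gram matrix on $E$ is within any fixed tolerance of its mean, except with probability $2e^{-c_0nh^d}$. For $C_0$ large, a union bound gives, for each $i$ and with probability at least $1-n^{-q}$,
$$
\tfrac12\|p\|^2_{L^2(\Omega)}\le\|p\|^2_{(i)}\le2\|p\|^2_{L^2(\Omega)}\qquad(p\in\mathcal P_h).\tag{14}
$$

When (14) holds for $i=1$, let $I$ be the least squares projection onto $\mathcal P_h$ for $\|\cdot\|_{(1)}$. It acts cell by cell. By (13) and (14),
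$$
\sup_E|Iv|^2\lesssim|E|^{-1}\|\mathbf 1_EIv\|_{(1)}^2\le|E|^{-1}\|\mathbf 1_Ev\|_{(1)}^2\le2\sup_Ev^2 .
$$
Thus $I$ is bounded in the supremum norm. Since it reproduces $\mathcal P_h$, Taylor's formula gives $\sup_\Omega|(1-I)\Delta\varphi_j|\lesssim h^r$.

When (14) holds for both halves, we also have
$$
\|I\mathcal Lw\|_{L^2(\Omega)}+\|I\mathcal Lw\|_{(2)}\lesssim\|I\mathcal Lw\|_{(1)}\le\|\mathcal Lw\|_{(1)}\lesssim[w]_n.\tag{15}
$$

**Step 3: the coarse scale.** Put $H=h^{r/s}$ and let $\Pi$ be the $L^2(\Omega)$ projection onto $\mathcal P_H$. By (13) and Taylor's formula,
$$
\sup_{\overline\Omega}|\varphi_j-\Pi\varphi_j|\lesssim H^s=h^r .
$$

The space $\mathcal P_H$ has a uniformly bounded orthonormal basis. To construct it, let $N\asymp H^{-d}$ be the number of cells, and let $(p_{E,\alpha})_\alpha$ be an orthonormal polynomial basis on each cell $E$. By (13), $|p_{E,\alpha}|\lesssim\sqrt N$ on $E$. Let $O$ be an orthogonal $N\times N$ matrix with entries of modulus at most $\sqrt{2/N}$, such as the discrete cosine matrix. The functions $\sum_EO_{iE}\,p_{E,\alpha}\mathbf 1_E$ are orthonormal and $O(1)$ on $\overline\Omega$. Call them $\theta_l$.

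For $w=\sum_jc_j\varphi_j$, write $\Pi w=\sum_lb_l\theta_l$. The Cauchy–Schwarz inequality and (3) give
$$
\|b\|_1\lesssim H^{-d/2}\|w\|_{L^2(\Omega)}\lesssim H^{-d/2}[w].\tag{16}
$$

**Step 4: absorption.** Put $z=(1-I)\mathcal Lw$. We have the identities
$$
w=\sum_jc_j(\varphi_j-\Pi\varphi_j)+\sum_lb_l\theta_l\qquad\text{on }\partial\Omega,
$$
$$
z=\sum_jc_j\,(1-I)\big(-\Delta\varphi_j+V(\varphi_j-\Pi\varphi_j)\big)+\sum_lb_l\,(1-I)(V\theta_l)\qquad\text{in }\Omega .
$$
In both lines, the functions multiplying $c_j$ are $O(h^r)$ and those multiplying $b_l$ are $O(1)$. There are $O(n^q)$ of them. They do not depend on $c$, on the boundary points, or on the second half of the interior points.

Apply Lemma 1 with $t=q\log n$ to the boundary points. Apply it again to the second half of the interior points, conditionally on the first half. With probability at least $1-4n^{-q}$, both conclusions and both instances of (14) hold. Using (16), we then have, for all $c$,
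$$
\|z\|^2_{L^2(\Omega)}+\|w\|^2_{L^2(\partial\Omega)}\lesssim\|z\|^2_{(2)}+[w]_n^2+\frac{\log^2n}n\big(h^{2r}\|c\|_1^2+H^{-d}[w]^2\big).
$$
By (15), $\|z\|_{(2)}\lesssim[w]_n$ and $\|\mathcal Lw\|_{L^2(\Omega)}\lesssim\|z\|_{L^2(\Omega)}+[w]_n$. Moreover $h^{2r}n^{-1}\log^2n\asymp\delta_n^2$ and $H^{-d}\lesssim n^{r/s}$. Therefore
$$
[w]^2\lesssim[w]_n^2+\delta_n^2\|c\|_1^2+n^{-2/s}(\log n)^2\,[w]^2 .
$$
For $n\ge n_0$, the last term is absorbed into the left side. $\square$

## D Proof of Theorem 4

The iterates scale with $u^*$, so assume $\|u^*\|_{\mathcal B^s(\Omega)}=1$. For $c\ge0$ write $v_c=\sum c_j\varphi_j$ and $\tilde v_c=\sum c_j\tilde\varphi_j$. By (3) and the definition of $\varepsilon_j$,
$$
[v_c-\tilde v_c]+[v_c-\tilde v_c]_n\lesssim\sum_j\varepsilon_jc_j.\tag{17}
$$

**Step 1: approximation.** We claim that there is $c^*\ge0$ with $\|c^*\|_1\lesssim1$ surely, such that
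$$
\eta:=\|u^*-v_{c^*}\|_{C^2(\overline\Omega)}+\sum_j\varepsilon_jc_j^*\qquad\text{satisfies}\qquad\mathbb E\eta^2\lesssim\lambda^2+m^{-2\rho/d}.\tag{18}
$$
In case (a), this is Theorem 2.

In case (b), take the coefficients in (2) with $|k|\le\lambda^{-1/r}$. The omitted terms have total $C^2$ norm $O(\lambda)$. To bound $\varepsilon_j$, compare $\tilde\varphi_j$ with the best network approximation of $\varphi_j$ in $H^2(Q)$. Its error $v$ is independent of the collocation points, so $\mathbb E_{X,Y}[v]_n^2=[v]^2\lesssim\|v\|^2_{H^2(Q)}$. Since $\|\varphi_j\|_{H^{2+\rho}(Q)}\lesssim1$, Theorem 1 gives $\mathbb E\varepsilon_j^2\lesssim m^{-2\rho/d}$. Minkowski's inequality proves (18).

In both cases, (3) and (17) give $F(c^*)\lesssim\eta^2+\lambda^2$.

**Step 2: optimization.** The Hessian of $F$ is positive semidefinite, with trace
$$
\beta=2\sum_j\big([\tilde\varphi_j]_n^2+(\lambda+\varepsilon_j)^2\big).
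$$
In case (a), $\beta\lesssim m$. In case (b), orthogonality bounds both $[\tilde\varphi_j]_n$ and $\varepsilon_j$ by $\|\varphi_j\|_*\lesssim\langle k\rangle^{-r}$, and $\lambda\lesssim\langle k\rangle^{-r}$ for the retained modes. So $\beta\lesssim\Lambda$ surely in both cases.

The basic inequality for a projected gradient step [2, Lemma 2.3] states that
$$
F(c^{t+1})\le F(c)+\tfrac\beta2\big(|c^t-c|^2-|c^{t+1}-c|^2\big)\qquad\text{for all }c\ge0 .
$$
Taking $c=c^t$ shows that $F(c^t)$ is non-increasing. Taking $c=c^*$ and summing over $t$ gives $F(c^T)\le F(c^*)+\beta|c^*|^2/(2T)$. Hence $\Phi=F(c^T)^{1/2}$ satisfies
$$
\Phi^2\le F(0)\lesssim1,\qquad\Phi^2\lesssim\eta^2+\lambda^2+\Lambda/T.\tag{19}
$$

**Step 3: generalization.** By the definition of $F$, each of $[u_T-u^*]_n$, $\lambda\|c^T\|_1$ and $\sum_j\varepsilon_jc_j^T$ is at most $\Phi$. For $w=v_{c^T}-v_{c^*}$, (17) and $\delta_n\le\lambda$ therefore give
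$$
[w]_n\lesssim\Phi+\eta,\qquad\delta_n\|c^T-c^*\|_1\lesssim\Phi+\lambda .
$$

Conditionally on the hidden weights, the $\varphi_j$ are deterministic and $\|\varphi_j\|_{C^s}\lesssim1$. Their number is at most $2n^A$ in case (a) and $O(n^{1+d/(2r)})$ in case (b). Fix $q\ge2+4r/d$ so large that $D\le n^q$. On the event of Theorem 3, $[w]\lesssim\Phi+\eta+\lambda$, and hence
$$
L(u_T)^{1/2}\le[u_T-v_{c^T}]+[w]+[v_{c^*}-u^*]\lesssim\Phi+\eta+\lambda.\tag{20}
$$

On every outcome, the first bound in (19) gives
$$
L(u_T)^{1/2}\le[u_T-v_{c^T}]+[v_{c^T}]+[u^*]\lesssim\Phi+\|c^T\|_1+1\lesssim\delta_n^{-1}.
$$
The exceptional event thus contributes $O(n^{-q}\delta_n^{-2})=O(\delta_n^2)$ to the expectation. The same bound covers $n<n_0$.

Square (20), take expectations, and use (18), (19) and $\lambda^2\lesssim\delta_n^2+m^{-2\rho/d}$. This proves the bound on $\mathbb E\,L(u_T)$. The $H^{1/2}$ bound follows from (3). $\square$

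## E Proof of Theorem 5

Part (i) adapts Barron's argument for linear spaces [1], and part (ii) is the classical hidden bump argument. Fix an open cube $Q_0$ of side $\ell_0$ whose closure lies in $\Omega$.

**(i)** Let $K$ be the least integer with $K^d\ge2N$ and $(2\pi K/\ell_0)^2\ge2\sup|V|$. Then $K\asymp N^{1/d}$. For $k\in\{K+1,\dots,2K\}^d$, put
$$
u_k(x)=c_0K^{-s}\cos(2\pi k\cdot x/\ell_0).
$$
Multiplying by a fixed smooth cutoff shows that $u_k\in\mathcal U$ for small $c_0$. These $J=K^d$ functions are orthogonal in $L^2(Q_0)$. They are eigenfunctions of $-\Delta$ with eigenvalues at least $(2\pi K/\ell_0)^2$. So the map $Gc=\sum_kc_ku_k$ satisfies
$$
[Gc]\ge\|\Delta Gc\|_{L^2(Q_0)}-\sup|V|\,\|Gc\|_{L^2(Q_0)}\gtrsim K^{-r}|c| .
$$

Let $P$ be the $[\cdot]$-orthogonal projection onto a space of dimension at most $N$. The kernel of $PG$ has dimension at least $J/2$. Computing the Hilbert–Schmidt norm of $(1-P)G$ in an orthonormal basis that extends a basis of this kernel gives
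$$
\frac1J\sum_k[u_k-Pu_k]^2\gtrsim K^{-2r}.
$$
Take expectations over the subspace. Some $u_k$ then has expected squared distance $\gtrsim N^{-2r/d}$ from it.

**(ii)** Fix a nonzero real $\chi\in C_c^\infty(Q)$. Divide $Q_0$ into at least $2n$ congruent open cubes $x_j+hQ$, with $h\asymp n^{-1/d}$ and $h$ below a small constant. Put
$$
u_j(x)=c_0h^s\chi\big((x-x_j)/h\big).
$$
Scaling the Fourier transform shows that $\pm u_j\in\mathcal U$ for small $c_0$. Moreover,
$$
[u_j]\ge c_0h^{s+d/2}\big(h^{-2}\|\Delta\chi\|_{L^2}-\sup|V|\,\|\chi\|_{L^2}\big)\gtrsim h^{r+d/2}.
$$

For the solutions $\pm u_j$, we have $g=0$, and $f$ vanishes outside the $j$-th cube. Run the method on zero data. It visits at most half of the cubes, so some cube $j$ is unvisited with probability at least $1/2$. On that event, the method returns the same $\bar u$ for $u_j$ and for $-u_j$. Since
$$
[\bar u-u_j]^2+[\bar u+u_j]^2\ge2[u_j]^2,
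$$
one of the two signs has expected loss at least $\tfrac12[u_j]^2\gtrsim n^{-1-2r/d}$. $\square$
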